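# A two-phase SQP algorithm of order up to $1+\sqrt2$ with one gradient and one Hessian per iteration

Claude

*Autonomous unpublished manuscript*

The equality constrained phase of the SQP+ method of Morales, Nocedal and Wu is modified so that the Hessian of the Lagrangian is evaluated halfway along a predicted step. Near a solution, an iteration uses one evaluation of first derivatives, one Hessian and two evaluations of function values. Suppose that the solution has a unique multiplier and satisfies the second-order sufficient condition, and that the convex subproblems are feasible with bounded, uniformly positive definite matrices. Then full steps are eventually accepted, and convergence is Q-quadratic if the second derivatives are Lipschitz continuous. If the third derivatives are Hölder continuous with exponent $\nu$, the R-order is at least $\min\{2+\nu,1+\sqrt2\}$. A local version, started near a primal–dual solution, attains this order without any constraint qualification. We also prove that, in the worst case over all dimensions, no deterministic method has a higher order with the same number of derivative evaluations and boundedly many function evaluations per iteration.

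*Keywords:* nonlinear programming; sequential quadratic programming; order of convergence; lower bounds.

## 1. Introduction

A sequential quadratic programming (SQP) method with exact second derivatives evaluates the first derivatives and the Hessian of the Lagrangian once per iteration, and is expected to converge quadratically in return. The SQP+ method of Morales *et al.* (2012) does so without solving indefinite inequality constrained subproblems. It follows a convex inequality constrained quadratic program (IQP) with an equality constrained one (EQP) that contains the exact Hessian; see Gould & Robinson (2010) for related methods. Theorem 4.3 of Morales *et al.* gives quadratic convergence under linear independence of the active constraint gradients, strict complementarity and second-order sufficiency. It also assumes that the line search accepts the full step.

Much of the local theory of SQP is devoted to weakening such hypotheses. Bonnans (1994) needs only second-order sufficiency and uniqueness of the multiplier. Stabilized SQP (Wright, 1998; Hager, 1999) dispenses with uniqueness as well (Wright, 2005; Fernández & Solodov, 2010; Izmailov & Solodov, 2012). Hang & Sarabi (2026) extend this theory to composite problems, and Wu *et al.* (2026) obtain Q-quadratic convergence of the primal iterates themselves. None of these results gives an order above two.

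In this paper we raise the order without additional derivative evaluations, and determine how far it can be raised. Let
$$\tau(\nu)=\min\{2+\nu,\,1+\sqrt2\},$$
where $\nu\in(0,1]$ is a Hölder exponent of the third derivatives, and $\nu=0$ stands for Lipschitz continuous second derivatives.

Our main result, Theorem 4.9, concerns a modification of SQP+ that retains its global convergence property. Under second-order sufficiency, uniqueness of the multiplier and standard conditions on the IQP, it converges Q-quadratically and with R-order at least $\tau(\nu)$. Strict complementarity is not needed, and acceptance of the full step is proved. Started near a primal–dual solution, the new EQP phase alone has the same order without any constraint qualification (Theorem 4.5). Like a second-order correction, it uses one extra evaluation of the constraints. Under linear independence and with $\nu=1$, a local variant that avoids even this evaluation still has order above $2.147$ (Proposition 4.10).

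In the other direction, Theorem 5.2 shows that $\tau(\nu)$ is the best dimension-independent worst-case order of a deterministic method with one gradient and one Hessian evaluation per iteration. The method may use unlimited memory and any fixed number of function values per iteration, and it may make its evaluations at any points and in any sequence.

Evaluating a derivative at a predicted midpoint is the idea of the method of order $1+\sqrt2$ for nonlinear equations due to King (1972) and Werner (1979). Applied directly to the optimality conditions, that method needs a nonsingular system and two constraint Jacobians per iteration. We replace the second Jacobian by a second-order correction (Fletcher, 1987). We also use the active-set test of Facchinei *et al.* (1998) and the stabilized linear system of Wright (2005).

Questions of optimal order go back to work such as Kung & Traub (1974). Our lower bound uses the resisting oracle technique of Nemirovsky & Yudin (1983). Arjevani *et al.* (2019) applied it to second-order methods, and Zhang *et al.* (2026) give lower bounds for convex minimization that distinguish gradients from Hessians. Constraints are essential to our bound. The sixth-order scheme of Cordero *et al.* (2010) solves smooth, nondegenerate unconstrained problems with order $\sqrt6>1+\sqrt2$ per gradient–Hessian pair.

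We consider the problem
$$\min_x f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge0,\tag{1.1}$$
where $f,h,g$ are twice continuously differentiable on $\mathbb R^n$. The Jacobians of $h$ and $g$ are $H$ and $G$, and their index sets are $\mathcal E$ and $\mathcal I$. For $y=(\lambda,\mu)$ put
$$L(x,y)=f(x)-\lambda^Th(x)-\mu^Tg(x),\qquad W(x,y)=\nabla^2_{xx}L(x,y).$$
The Karush–Kuhn–Tucker (KKT) points are the zeros of
$$r(x,y)=\big\|\big(\nabla_xL(x,y),\ h(x),\ \min\{g(x),\mu\}\big)\big\|,$$
where $\|\cdot\|$ is the Euclidean norm. Progress is measured by
$$\phi_\pi(x)=f(x)+\pi V(x),\qquad V(x)=\|h(x)\|_1+\|\max\{0,-g(x)\}\|_1 .$$

Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence, Section 5 proves the lower bound, and Section 6 lists some open questions.

## 2. The midpoint SQP+ method

The first phase is that of SQP+. With a symmetric positive definite matrix $B_k$ we solve
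$$\min_d\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{subject to}\quad h(x_k)+H(x_k)d=0,\quad g(x_k)+G(x_k)d\ge0,\tag{2.1}$$
obtaining a step $d_k^{\rm IQ}$ and multipliers $y_k^{\rm IQ}=(\lambda_k^{\rm IQ},\mu_k^{\rm IQ})$. The optimality conditions of (2.1) give
$$r(x_k,y_k^{\rm IQ})\le\big(\|B_k\|+\|H(x_k)\|+\|G(x_k)\|\big)\,\|d_k^{\rm IQ}\|.\tag{2.2}$$
Working sets are chosen by the rule
$$\mathcal W(x,y)=\mathcal E\cup\{i\in\mathcal I:\ g_i(x)\le r(x,y)^{1/2}\}.$$
Given a working set, let $c$ be the vector of its constraints, $A$ the Jacobian of $c$, and $\theta$ a corresponding multiplier vector. As an argument of $L$ or $W$, the vector $\theta$ is padded with zeros. We write $F(x,\theta)=(\nabla_xL(x,\theta),\,c(x))$.

The second phase predicts the step with the matrix of the previous iteration, evaluates the Hessian, and corrects the prediction.

**Procedure EQP.** Given $x_k$, $\theta_k$ and a working set $\mathcal W_k$, put $\sigma_k=\|F(x_k,\theta_k)\|$ and $A_k=A(x_k)$.

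1. If $k\ge1$, $\mathcal W_k=\mathcal W_{k-1}$ and $K_{k-1}$ is nonsingular, solve
$$K_{k-1}\begin{bmatrix}d_k^{\rm P}\\ \theta_k^{\rm P}-\theta_k\end{bmatrix}=-F(x_k,\theta_k).\tag{2.3}$$
Otherwise, or if the solution has norm larger than $\sigma_k^{2/3}$, set $d_k^{\rm P}=0$ and $\theta_k^{\rm P}=\theta_k$.
2. Form
$$W_k=W\big(x_k+\tfrac12d_k^{\rm P},\ \theta_k^{\rm P}\big),\qquad K_k=\begin{bmatrix}W_k&-A_k^T\\A_k&\sigma_kI\end{bmatrix}.$$
3. If $K_k$ is nonsingular, solve
$$K_k\begin{bmatrix}d_k^{\rm EQ}\\ \theta_k^+-\theta_k^{\rm P}\end{bmatrix}=-\begin{bmatrix}\nabla_xL(x_k,\theta_k^{\rm P})+W_kd_k^{\rm P}\\ c(x_k+d_k^{\rm P})\end{bmatrix}\tag{2.4}$$
and return $x_k^+=x_k+d_k^{\rm P}+d_k^{\rm EQ}$ and $\theta_k^+$.

Apart from the block $\sigma_kI$, system (2.4) is the optimality system of the EQP
$$\min_d\ (\nabla f(x_k)+W_kd_k^{\rm P})^Td+\tfrac12d^TW_kd\quad\text{subject to}\quad c(x_k+d_k^{\rm P})+A_kd=0 .$$

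**Algorithm M.** Choose $x_0$, $\pi_{-1}>0$, $\pi_b>0$ and $\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Choose $B_k$ and solve (2.1). Stop if $d_k^{\rm IQ}=0$.
2. If $\pi_{k-1}\ge\|y_k^{\rm IQ}\|_\infty+\pi_b$, set $\pi_k=\pi_{k-1}$. Otherwise set $\pi_k=\|y_k^{\rm IQ}\|_\infty+2\pi_b$.
3. Set $\mathcal W_k=\mathcal W(x_k,y_k^{\rm IQ})$, let $\theta_k$ be the restriction of $y_k^{\rm IQ}$ to $\mathcal W_k$, and call Procedure EQP.
4. Set $x_{k+1}=x_k^+$ if this point is defined and
$$\phi_{\pi_k}(x_k^+)\le\phi_{\pi_k}(x_k)-\gamma\|d_k^{\rm IQ}\|^3 .\tag{2.5}$$
5. Otherwise set $x_{k+1}=x_k+\alpha_kd_k^{\rm IQ}$, where $\alpha_k$ is the largest of $1,\frac12,\frac14,\dots$ for which
$$\phi_{\pi_k}(x_k+\alpha_kd_k^{\rm IQ})\le\phi_{\pi_k}(x_k)-\gamma\alpha_k(d_k^{\rm IQ})^TB_kd_k^{\rm IQ}.\tag{2.6}$$

An iteration that ends in Step 4 solves one convex quadratic program and factors one further matrix, as SQP+ does. It evaluates first derivatives only at $x_k$, the Hessian only once, and function values at $x_k+d_k^{\rm P}$ and $x_k^+$.

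## 3. Global convergence properties

We first check that the new EQP phase preserves the global result of Morales *et al.* (2012, Theorem 3.5). The argument is the classical one of Han (1977).

**Assumption 3.1**

(a) The points $x_k$ and $x_k+d_k^{\rm IQ}$ lie in a convex set on which $\nabla f$, $H$ and $G$ are Lipschitz continuous, and $\{f(x_k)\}$ is bounded below.

(b) Problem (2.1) is feasible and $\beta_1I\preceq B_k\preceq\beta_2I$ for all $k$, where $\beta_1>0$.

(c) The sequence $\{y_k^{\rm IQ}\}$ is bounded.

**Theorem 3.2** Under Assumption 3.1, either Algorithm M stops at a KKT point, or $d_k^{\rm IQ}\to0$ and every limit point of $\{(x_k,y_k^{\rm IQ})\}$ is a KKT point.

*Proof.* If the algorithm stops, (2.2) applies. Suppose that it does not. The penalty parameters are bounded and each change increases them by at least $\pi_b$, so they are eventually constant.

Write $d=d_k^{\rm IQ}$. The optimality conditions of (2.1) give
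$$\nabla f(x_k)^Td=-d^TB_kd-h(x_k)^T\lambda_k^{\rm IQ}-g(x_k)^T\mu_k^{\rm IQ}\le-d^TB_kd+\pi_kV(x_k).$$
Since $d$ satisfies the linearized constraints, $V(x_k+\alpha d)\le(1-\alpha)V(x_k)+O(\alpha^2\|d\|^2)$ for $\alpha\in[0,1]$. Hence
$$\phi_{\pi_k}(x_k+\alpha d)\le\phi_{\pi_k}(x_k)-\alpha\,d^TB_kd+C\alpha^2\|d\|^2$$
with $C$ independent of $k$, and the step lengths in (2.6) are at least some $\bar\alpha>0$. Every iteration therefore reduces the merit function by at least $\gamma\min\{\|d\|^3,\bar\alpha\beta_1\|d\|^2\}$. The merit values are bounded below, so $d_k^{\rm IQ}\to0$, and (2.2) completes the proof. □

## 4. Local convergence properties

We analyse the EQP phase on its own, and then show that Algorithm M accepts its steps.

**Assumption 4.1** The pair $(x_*,y_*)$ is a KKT point, and $\nu\in[0,1]$.

(a) *Smoothness.* Near $x_*$ the second derivatives of $f,h,g$ are Lipschitz continuous. If $\nu>0$, the third derivatives exist there and are Hölder continuous with exponent $\nu$.

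(b) *Second-order sufficiency.* With $W_*=W(x_*,y_*)$, we have $d^TW_*d>0$ for all $d\ne0$ in the critical cone. This cone is defined by $H(x_*)d=0$ and by $\nabla g_i(x_*)^Td\ge0$ for all active $i$, with equality if $[\mu_*]_i>0$.

Below, the constants in $O(\cdot)$ do not depend on $k$ and do not grow when neighbourhoods are reduced. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and we put $e_k=\|x_k-x_*\|$ and $\tau=\tau(\nu)$.

We use one known result (Hager & Gowda, 1999; Izmailov & Solodov, 2012). If $\Lambda$ is the set of multipliers at $x_*$, second-order sufficiency implies
$$r(x,y)\asymp\|x-x_*\|+\operatorname{dist}(y,\Lambda)\quad\text{for all }(x,y)\text{ near }(x_*,y_*).\tag{4.1}$$
An active constraint thus satisfies $g_i(x)=O(r(x,y))$, while an inactive one stays away from zero. So $\mathcal W(x,y)$ equals the active set $\mathcal W_*$ near $(x_*,y_*)$.

From now on $c$, $A$ and $F$ refer to $\mathcal W_*$. Let $A_*=A(x_*)$, let $\theta_*$ be the restriction of $y_*$, and put $\Theta=\theta_*+\ker A_*^T$. Since $\ker A_*$ lies in the critical cone, (4.1) also applies to the problem of minimizing $f$ subject to $c=0$. It gives
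$$\|F(x,\theta)\|\asymp\delta(x,\theta):=\|x-x_*\|+\operatorname{dist}(\theta,\Theta)\quad\text{near }(x_*,\theta_*).\tag{4.2}$$

We also need the midpoint rule
$$\nabla_xL(x+d,\theta)-\nabla_xL(x,\theta)-W(x+\tfrac12d,\theta)d=O(\|d\|^{2+\nu}).\tag{4.3}$$
To verify it, put $\bar x=x+\frac12d$. The left side equals $\int_0^{1/2}[W(\bar x+sd,\theta)+W(\bar x-sd,\theta)-2W(\bar x,\theta)]d\,{\rm d}s$, and the bracket is $O(\|d\|^{1+\nu})$.

The first lemma is an estimate of the kind used by Wright (2005). Let $\Pi$ be the orthogonal projector onto the range of $A_*$, so that $\operatorname{dist}(\theta,\Theta)=\|\Pi(\theta-\bar\theta)\|$ for every $\bar\theta\in\Theta$.

**Lemma 4.2** Let Assumption 4.1 hold and fix $\kappa>0$. Suppose that $\sigma>0$ and $\|W-W_*\|$ are small enough, and that $\|A-A_*\|\le\kappa\sigma$. Then the system
$$Wd-A^T\Delta=a,\qquad Ad+\sigma\Delta=b$$
has a unique solution, and
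$$\|d\|+\|\Pi\Delta\|=O(\|a\|+\|b\|),\qquad\|\Delta\|=O(\|a\|+\|b\|/\sigma).$$

*Proof.* Applying $I-\Pi$ to the second equation gives
$$\|(I-\Pi)\Delta\|\le\kappa\|d\|+\|b\|/\sigma.\tag{4.4}$$
The map $(d,\Delta_1)\mapsto(W_*d-A_*^T\Delta_1,\,A_*d)$ is injective on $\mathbb R^n\times\operatorname{range}A_*$, because $W_*$ is positive definite on $\ker A_*$. Its value at $(d,\Pi\Delta)$ differs from $(a,b)$ by $O(\|W-W_*\|\|d\|+\sigma\|d\|+\sigma\|\Delta\|)$. By (4.4),
$$\|d\|+\|\Pi\Delta\|\le C(\|a\|+\|b\|)+C(\|W-W_*\|+\sigma)(\|d\|+\|\Pi\Delta\|).$$
Absorbing the last term proves the first bound, and (4.4) then gives the second. Taking $a=0$ and $b=0$ shows that the system is nonsingular. □

Call iteration $k$ *local* if $\mathcal W_k=\mathcal W_*$, $\sigma_k>0$, and $(x_k,\theta_k)$ lies in a given neighbourhood $\mathcal N$ of $(x_*,\theta_*)$. The error of the prediction is $\zeta_k=\delta(x_k+d_k^{\rm P},\theta_k^{\rm P})$.

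**Lemma 4.3** Let Assumption 4.1 hold, fix $\kappa_1\ge1$, and let $\mathcal N$ be small enough.

(a) If iteration $k$ is local, then $K_k$ is nonsingular, $\zeta_k=O(\sigma_k^{2/3})$, and
$$\delta(x_k^+,\theta_k^+)=O(\sigma_k^{2+\nu}+\sigma_k\zeta_k+\zeta_k^2),\qquad\|(d_k^{\rm EQ},\theta_k^+-\theta_k^{\rm P})\|=O(\sigma_k^2+\zeta_k+\zeta_k^2/\sigma_k).$$
These constants do not depend on $\kappa_1$.

(b) Suppose also that iteration $k-1$ is local and $\sigma_k\le\kappa_1\sigma_{k-1}$. Put
$$\eta_k=\sigma_{k-1}+\|d_{k-1}^{\rm P}\|+\|\theta_k-\theta_{k-1}^{\rm P}\|.$$
Then $\|(d_k^{\rm P},\theta_k^{\rm P}-\theta_k)\|=O(\sigma_k)$, and
$$\delta(x_k^+,\theta_k^+)=O\big(\sigma_k^2(\eta_k+\sigma_k^\nu)\big),\qquad\|(d_k^{\rm EQ},\theta_k^+-\theta_k^{\rm P})\|=O(\sigma_k\eta_k).\tag{4.5}$$

*Proof.* Put $d_*=x_*-x_k$. By (4.2), $d_*=O(\sigma_k)$.

(a) The safeguard in Step 1 of the procedure gives $\zeta_k=O(\sigma_k^{2/3})$ and keeps $W_k$ close to $W_*$. Also $A_k-A_*=O(\sigma_k)$, so Lemma 4.2 applies to $K_k$. Let $\bar\theta$ be the projection of $\theta_k^{\rm P}$ onto $\Theta$. From (2.4),
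$$K_k\begin{bmatrix}x_k^+-x_*\\ \theta_k^+-\bar\theta\end{bmatrix}=-\begin{bmatrix}\nabla_xL(x_k,\bar\theta)+W_kd_*\\ c(x_k+d_k^{\rm P})+A_k(d_*-d_k^{\rm P})+\sigma_k(\bar\theta-\theta_k^{\rm P})\end{bmatrix}.$$
We have $\nabla_xL(x_*,\bar\theta)=0$ and $W_k-W(x_k+\frac12d_*,\bar\theta)=O(\zeta_k)$. By (4.3), the first block on the right is $O(\sigma_k^{2+\nu}+\sigma_k\zeta_k)$.

On the segment from $x_k+d_k^{\rm P}$ to $x_*$, the Jacobian differs from $A_k$ by $O(\sigma_k+\zeta_k)$. As $c(x_*)=0$, the second block is $O(\sigma_k\zeta_k+\zeta_k^2)$. Both bounds now follow from Lemma 4.2 and
$$\|d_k^{\rm EQ}\|+\|\theta_k^+-\theta_k^{\rm P}\|\le\zeta_k+\|x_k^+-x_*\|+\|\theta_k^+-\bar\theta\|.$$

(b) Let $(d,\theta-\theta_k)$ solve (2.3), and now let $\bar\theta$ be the projection of $\theta_k$ onto $\Theta$. Then $\bar\theta-\theta_k=O(\sigma_k)$ and
$$K_{k-1}\begin{bmatrix}d-d_*\\ \theta-\bar\theta\end{bmatrix}=-\begin{bmatrix}\nabla_xL(x_k,\bar\theta)+W_{k-1}d_*+(A_k-A_{k-1})^T(\bar\theta-\theta_k)\\ c(x_k)+A_{k-1}d_*+\sigma_{k-1}(\bar\theta-\theta_k)\end{bmatrix}.$$
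Since $W_{k-1}-W(x_*,\bar\theta)=O(\eta_k)$, the first block is $O(\sigma_k\eta_k)$. The second is $O(\sigma_k\sigma_{k-1})$, and $\eta_k$ is bounded. Lemma 4.2, applied to $K_{k-1}$, gives
$$\delta(x_k+d,\theta)=O(\sigma_k\eta_k),\qquad\|\theta-\bar\theta\|=O(\sigma_k).$$
Thus the solution of (2.3) has norm $O(\sigma_k)$, and it passes the safeguard when $\mathcal N$ is small. Hence $\zeta_k=O(\sigma_k\eta_k)$. Substituting this in (a), and using $\sigma_k\le\kappa_1\eta_k$, proves (4.5). □

**Lemma 4.4** Let nonnegative numbers satisfy $a_1\le Ca_0$ and $a_{k+1}\le Ca_k^2(a_{k-1}+a_k^\nu)$ for $k\ge1$, where $C\ge1$ and $s:=2C^2a_0<1$. Then $a_k\le s^{\tau^{k-1}}$ for all $k$.

*Proof.* The numbers $b_k=2Ca_k$ satisfy $b_0\le s^{1/\tau}$, $b_1\le s$ and $b_{k+1}\le b_k^2\max\{b_{k-1},b_k^\nu\}$. Since $2\tau+1\ge\tau^2$ and $2+\nu\ge\tau$, induction gives $b_k\le s^{\tau^{k-1}}$. □

These lemmas settle the case in which the EQP phase is iterated by itself. No constraint qualification is involved.

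**Theorem 4.5** Let Assumption 4.1 hold and let $(x_0,y_0)$ be close enough to $(x_*,y_*)$. Set $\mathcal W_k=\mathcal W(x_0,y_0)$ for all $k$, let $\theta_0$ be the restriction of $y_0$, and iterate $(x_{k+1},\theta_{k+1})=(x_k^+,\theta_k^+)$, keeping the iterate fixed once $\sigma_k=0$. Then the iteration is well defined, and for some $\theta_\infty\in\Theta$,
$$\|(x_k,\theta_k)-(x_*,\theta_\infty)\|\le(C\sigma_0)^{\tau^{k-1}},\qquad k\ge1,$$
where $C$ does not depend on the starting point and $C\sigma_0<1$.

*Proof.* We have $\mathcal W_k=\mathcal W_*$. At $k=0$ there is no prediction, so $\zeta_0=O(\sigma_0)$. By Lemma 4.3(a), $\sigma_1=O(\sigma_0^2)$ and the step has length $O(\sigma_0)$.

Suppose that iterations $k-1$ and $k$ are local and $\sigma_k\le\sigma_{k-1}$. By Lemma 4.3(b), both parts of step $k$ have length $O(\sigma_k)$, and $\sigma_{k+1}=O(\sigma_k^2)\le\sigma_k/2$. By induction the total displacement is $O(\sigma_0)$, so the iterates stay in $\mathcal N$. They converge to a point of $\{x_*\}\times\Theta$, and their distance from it is $O(\sigma_k)$.

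Finally, $\theta_k=\theta_{k-1}^+$, so $\eta_k=O(\sigma_{k-1})$. Now (4.5) gives $\sigma_{k+1}=O(\sigma_k^2(\sigma_{k-1}+\sigma_k^\nu))$, and Lemma 4.4 applies. □

The limit $\theta_\infty$ is a multiplier for the active constraints treated as equalities. We make no claim about its signs.

We turn to Algorithm M, which needs no initial multiplier.

**Assumption 4.6** The multiplier at $x_*$ is unique, and Assumption 3.1(b) holds.

**Lemma 4.7** Under Assumptions 4.1 and 4.6, if $x_k$ is close enough to $x_*$, then $\|d_k^{\rm IQ}\|+\|y_k^{\rm IQ}-y_*\|=O(e_k)$.

*Proof.* We drop the indices $k$ and IQ. Let $\hat c=(h,g)$, let $\hat A$ be its Jacobian, and put
$$p=x+d-x_*,\qquad s=\hat c(x)+\hat A(x)d,\qquad Y=\|y-y_*\|.$$
Stationarity in (2.1) and Taylor's theorem give
$$Bp=\hat A(x)^T(y-y_*)+O(e),\qquad\hat A(x)p=s-\hat c(x_*)+O(e^2).\tag{4.6}$$
We have $y^Ts=0$, $y_*^T\hat c(x_*)=0$ and $y_*^Ts\ge0$. Hence $(y-y_*)^T(s-\hat c(x_*))\le-\mu^Tg(x_*)$. Multiplying the first relation in (4.6) by $p^T$ gives $\beta_1\|p\|^2+\mu^Tg(x_*)=O(e\|p\|+e^2Y)$, and therefore
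$$\|p\|^2+\mu^Tg(x_*)=O\big(e^2(1+Y)\big).\tag{4.7}$$

We claim that $Y\to0$ as $x\to x_*$, uniformly in $B$ and in the choice of $y$. If not, there is a sequence along which $x\to x_*$, $Y\ge\epsilon>0$ and $(y-y_*)/Y\to\bar y$. Dividing (4.6) and (4.7) by $Y$ shows that $\hat A(x_*)^T\bar y=0$ and that $\bar y$ vanishes on the inactive constraints. The vector $y_*+\epsilon\bar y$ is a limit of convex combinations of $y_*$ and $y$, so it satisfies the sign conditions. It is thus a second multiplier, which is a contradiction.

Now (4.7) gives $d=O(e)$, and (2.2) and (4.1) give $Y=O(e)$. □

The next lemma is a standard property of exact penalty functions; compare Han & Mangasarian (1979).

**Lemma 4.8** Under Assumption 4.1 there is an $\omega>0$ such that $\phi_\pi(x)\ge f(x_*)+\omega\|x-x_*\|^2$ for all $x$ near $x_*$ and all $\pi\ge\|y_*\|_\infty+\pi_b/2$.

*Proof.* For such $\pi$,
$$\phi_\pi(x)\ge L(x,y_*)+\mu_*^T\max\{0,g(x)\}+\tfrac12\pi_bV(x).$$
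If the lemma fails, the right side is at most $f(x_*)+o(t_j^2)$ at points $x_*+t_jd_j$, where $t_j\downarrow0$ and the unit vectors $d_j$ tend to some $d$. The first term is $f(x_*)+\frac12t_j^2d^TW_*d+o(t_j^2)$, and the other two are nonnegative. Hence $d^TW_*d\le0$, and those two terms are $O(t_j^2)$. The latter fact places $d$ in the critical cone, contradicting Assumption 4.1(b). □

Our main theorem follows.

**Theorem 4.9** Let Assumptions 4.1 and 4.6 hold. For every $\bar\pi>0$ there are $\epsilon,C>0$ with the following property. If $e_j\le\epsilon$ and $\pi_{j-1}\le\bar\pi$ for some $j$, then either Algorithm M stops at $x_*$, or:

(i) $x_{k+1}=x_k^+$ for all $k\ge j+1$;

(ii) for all $k\ge j+2$,
$$e_{k+1}+\|y_{k+1}^{\rm IQ}-y_*\|\le Ce_k^2\,(e_{k-1}+e_k^\nu);$$

(iii) $(x_k,y_k^{\rm IQ})$ converges to $(x_*,y_*)$ Q-quadratically and with R-order at least $\min\{2+\nu,1+\sqrt2\}$.

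*Proof.* Consider iterates in a small ball $\mathcal B$ of radius $\epsilon_1$ about $x_*$. By Lemma 4.7, (2.2) and (4.1), the algorithm stops at such an iterate exactly when it equals $x_*$. Otherwise the iteration is local, with $\theta_k-\theta_*=O(e_k)$ and $\sigma_k\asymp e_k$. As long as $x_j,\dots,x_k\in\mathcal B$,
$$\|y_*\|_\infty+\tfrac12\pi_b\le\pi_k\le\max\{\bar\pi,\ \|y_*\|_\infty+3\pi_b\}.$$
Lemma 4.3(a) gives $\|x_k^+-x_*\|=O(e_k^{4/3})$, and $d_k^{\rm IQ}=O(e_k)$. So whichever step is taken, $e_{k+1}\le C_1e_k$ for some $C_1\ge1$. This provides a constant $\kappa_1$ for Lemma 4.3(b), and we reduce $\epsilon_1$ accordingly.

Let $k\ge j+1$ and $x_j,\dots,x_k\in\mathcal B$. The safeguard at iteration $k-1$ gives $\eta_k=O(e_{k-1}^{2/3})$. By (4.5), $\|x_k^+-x_*\|=O(e_k^2)$. The second row of (2.4), together with $d_k^{\rm P}=O(e_k)$ and (4.5), yields
$$c(x_k^+)=-\sigma_k(\theta_k^+-\theta_k^{\rm P})+O(e_k\|d_k^{\rm EQ}\|)=O(e_k^2\eta_k).$$
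The inactive constraints are positive at $x_k^+$, and $f=L(\cdot,\theta_*)+\theta_*^Tc$. Therefore
$$\phi_{\pi_k}(x_k^+)-f(x_*)=O\big(\|x_k^+-x_*\|^2+\|c(x_k^+)\|\big)=O\big(e_k^2e_{k-1}^{2/3}\big).$$
For small $\epsilon_1$, Lemmas 4.7 and 4.8 now give
$$\phi_{\pi_k}(x_k)-\phi_{\pi_k}(x_k^+)\ge\tfrac12\omega e_k^2\ge\gamma\|d_k^{\rm IQ}\|^3 .$$
Thus (2.5) holds, and $e_{k+1}=O(e_k^2)\le e_k/2$.

Take $\epsilon=\epsilon_1/C_1$. Then $x_j,x_{j+1}\in\mathcal B$, and induction proves (i) and convergence. For $k\ge j+2$, Lemma 4.3(b) also applies at iteration $k-1$. The prediction there is $O(e_{k-1})$, so $\eta_k=O(e_{k-1})$. Now (4.5) and Lemma 4.7 give (ii). Statement (iii) follows from (ii) and Lemma 4.4. □

Under Assumption 3.1 the penalty parameters are bounded, so it suffices that $x_*$ be a limit point of $\{x_k\}$. If $A_*$ has full row rank, then $\Theta=\{\theta_*\}$, and (4.5) gives the bound in (ii) for the EQP multipliers as well.

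For $\nu=0$, Assumptions 4.1 and 4.6 follow from Assumption 4.1 of Morales *et al.* (2012), apart from the upper bound on $B_k$. That bound is in their Assumption 3.1 and is also needed for their estimate (4.8).

The second evaluation of the constraints can be dropped at the price of a lower order. Write $z=(x,\theta)$, fix the working set as in Theorem 4.5, and put $\tilde z_0=\hat z_0=z_0$. For $k\ge1$ let
$$\tilde z_k=z_k-\tfrac12K_{k-1}^{-1}\begin{bmatrix}0\\c(x_k)\end{bmatrix},\qquad\hat z_k=\tilde z_k-K_{k-1}^{-1}\begin{bmatrix}\nabla_xL(\tilde z_k)\\ \frac12c(x_k)\end{bmatrix}.$$
With $W_k=W(\frac12(\tilde x_k+\hat x_k),\hat\theta_k)$, define $z_{k+1}$ as the solution $(x,\theta)$ of
$$\nabla f(\tilde x_k)+W_k(x-\tilde x_k)-A(\tilde x_k)^T\theta=0,\qquad c(x_k)+A(\tilde x_k)(x-x_k)=0,\tag{4.8}$$
and let $K_k$ now be the matrix of this system. Each iteration evaluates the constraints, the first derivatives and the Hessian once.

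**Proposition 4.10** Let Assumption 4.1 hold with $\nu=1$, and let $A_*$ have full row rank. If $(x_0,y_0)$ is close enough to $(x_*,y_*)$, iteration (4.8) converges to $z_*=(x_*,\theta_*)$ Q-quadratically. Its R-order is at least $2.147\ldots$, the real root of $\xi^3=\xi^2+2\xi+1$.

*Proof.* Put $\varepsilon_k=\|z_k-z_*\|$ and $s_k=\|\nabla_xL(z_k)\|=O(\varepsilon_k)$. The matrix $K_*=F'(z_*)$ is nonsingular, and the first step is a Newton step. While $\|K_{k-1}^{-1}\|\le2\|K_*^{-1}\|$, both $\tilde z_k$ and $\hat z_k$ are within $O(\varepsilon_k)$ of $z_*$, so $K_k-K_*=O(\varepsilon_k)$.

Assume inductively that $\varepsilon_k\le\varepsilon_{k-1}$. At points within $O(\varepsilon_k)$ of $z_*$ we have $F(z)=K_{k-1}(z-z_*)+O(\varepsilon_k\varepsilon_{k-1})$. This gives, in turn,
$$\tilde z_k=\tfrac12(z_k+z_*)+O(\varepsilon_k\varepsilon_{k-1}+s_k),\quad c(\tilde x_k)=\tfrac12c(x_k)+O(\varepsilon_k\varepsilon_{k-1}),\quad\hat z_k=z_*+O(\varepsilon_k\varepsilon_{k-1}).$$
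Substitute $z_*$ in (4.8), and bound the residuals by (4.3) and by the midpoint rule for $c$. The result is
$$\varepsilon_{k+1}=O(\varepsilon_k^2\varepsilon_{k-1}+\varepsilon_ks_k)=O(\varepsilon_k^2),$$
which continues the induction. It follows that $z_{k+1}-\hat z_k=O(\varepsilon_k\varepsilon_{k-1})$. The first equation of (4.8), with (4.3) between $\tilde x_k$ and $x_{k+1}$, then gives $s_{k+1}=O(\varepsilon_k^2\varepsilon_{k-1})$. Hence
$$\varepsilon_{k+1}=O(\varepsilon_k^2\varepsilon_{k-1}+\varepsilon_k\varepsilon_{k-1}^2\varepsilon_{k-2}),\qquad k\ge2,$$
and the order follows by induction as in Lemma 4.4. □

## 5. Optimality of the order of convergence

The lower bound already holds for well-conditioned equality constrained problems. Let $x=(v,u)\in\mathbb R^N\times\mathbb R^N$ and
$$f(x)=\tfrac12\|v\|^2+\tilde f(x),\qquad h(x)=u+\tilde h(x).$$
We use two classes of such problems.

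- In $\mathcal P_\nu$, the functions $\tilde f,\tilde h$ are infinitely differentiable. On the unit ball their derivatives of orders $0$ to $3$ have norm at most $1/10$, and their third derivatives are $\nu$-Hölder with constant $1$.
- In $\mathcal P_\infty$, they are polynomials whose derivatives of every order, including $0$, have norm at most $1/10$ on the unit ball. This class is contained in every $\mathcal P_\nu$.

Put $z=(v,u,\lambda)$ and $\tilde L=\tilde f-\lambda^T\tilde h$. Then $\nabla L(z)=Jz+\nabla\tilde L(z)$, where $Jz=(v,-\lambda,-u)$. On the unit ball, $\|\nabla\tilde L\|$ and $\|\nabla^2\tilde L\|$ are at most $3/10$. So $z\mapsto-J\nabla\tilde L(z)$ is a contraction, the ball contains exactly one KKT point $z_*$, and
$$\tfrac12\|z-z_*\|\le\|\nabla L(z)\|\le2\|z-z_*\|\quad\text{for }\|z\|\le1.\tag{5.1}$$
Linear independence and second-order sufficiency hold at $z_*$. Let $\mathcal P_\nu(t)$ and $\mathcal P_\infty(t)$ be the subclasses with $\|z_*\|\le t$.

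On these classes the constants in (4.2), (4.3) and Lemma 4.2, and the Lipschitz constants of $A$ and $W$, are absolute. Start the iteration of Theorem 4.5 at the origin. For small $t$ it achieves
$$\|x_k-x_*\|\le(Ct)^{\tau(\nu)^{k-1}}\quad\text{on }\mathcal P_\nu(t),\tag{5.2}$$
with $C$ independent of $k$, $N$ and the problem.

A *method* is a deterministic rule that makes a sequence of queries and then outputs a point $x_{\rm out}$. Each choice may depend on all earlier answers. There are three kinds of query:

- a *function query* at $x$ returns $f(x)$ and $h(x)$;
- a *gradient query* at $x$ returns $\nabla f(x)$ and $H(x)$;
- a *Hessian query* at $(x,\lambda)$ returns $W(x,\lambda)$.

The following lemma lets us respond to any placement of a Hessian query.

**Lemma 5.1** For every $(X_0,Y_0)\in\mathbb R^2$ there is a linear combination $Q(X,Y)$ of $X$, $X^2$ and $Y$, with coefficients of modulus at most $12$ and $Q(1,1)\ge\frac12$, such that either

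(I) $Q(X_0,Y_0)=0$, or

(II) the gradient of $YQ(X,Y)$ vanishes at $(X_0,Y_0)$.

*Proof.* If $|X_0-1|\ge\frac1{10}$, take $Q=X(X-X_0)/(1-X_0)$. Otherwise, if $|X_0-Y_0|\ge\frac1{10}$, take $Q=(X_0Y-Y_0X)/(X_0-Y_0)$. In both cases (I) holds and $Q(1,1)=1$.

In the remaining case take $Q=2Y_0X(2X_0-X)/X_0^2-Y$. At $(X_0,Y_0)$ we have $Q=Y_0$, $\partial_XQ=0$ and $\partial_YQ=-1$, which gives (II). Moreover,
$$Q(1,1)=2Y_0\big(1-(1-1/X_0)^2\big)-1\ge\tfrac85\cdot\tfrac{80}{81}-1>\tfrac12 .$$
The coefficient bound follows directly from the three formulas. □

**Theorem 5.2** For all integers $N_1,N_2\ge0$ there is a $c_0>0$ with the following property. Let $t\in(0,1]$ and $\nu\in[0,1]$. Suppose that a method makes at most $N_1$ gradient queries, $N_2$ Hessian queries and $M$ queries in all, and that $N\ge4M+3$.

(a) For some problem in $\mathcal P_\infty(t)$,
$$\|x_{\rm out}-x_*\|\ge c_0\,t^{E(N_1,N_2)},\qquad E(N_1,N_2)=(\sqrt2)^{N_1}\Big(1+\frac1{\sqrt2}\Big)^{N_2}.$$

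(b) For some problem in $\mathcal P_\nu(t)$, $\|x_{\rm out}-x_*\|\ge c_0\,t^{(2+\nu)^{N_1}}$.

(c) If Hessian queries are made only at points $x$ where a gradient query has already been made, then $\|x_{\rm out}-x_*\|\ge c_0\,t^{2^{N_1}}$ for some problem in $\mathcal P_\infty(t)$.

*Proof.* We start from $\tilde L=0$ and modify the problem as the method runs, without changing any answer already given. The symbol $z_*$ denotes the solution of the current problem. All constants depend only on $N_1$ and $N_2$.

The modifications occur at *stages*. In (a), the stages are the gradient queries, the Hessian queries and the output. In (b) and (c), they are the gradient queries and the output. There are at most $n_0=N_1+N_2+1$ stages.

At each stage we choose a unit vector $w\in\mathbb R^N$. It is orthogonal to the vectors $w_i$ of earlier stages, and to the $v$-, $u$- and $\lambda$-blocks of every point the method has produced, including the current one. This is possible because $N\ge4M+3$. We then modify the problem and answer the current query. Put
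$$q(z)=w^Tv,\qquad q^\circ(z)=w^T\lambda .$$
Before the modification, $\tilde L$ will depend only on components along the $w_i$. The blocks of $z_*=-J\nabla\tilde L(z_*)$ are therefore orthogonal to $w$.

*Proof of (a).* Call a polynomial in the variables $w_i^Tv$ and $w_i^T\lambda$ *admissible* if it is affine in $\lambda$ and its degree and coefficients are bounded by a constant. Its derivatives on the unit ball are then bounded by a constant. An admissible polynomial $R$ has *level* $s$ if $|R(z_*)|$ is at least a positive constant times $t^s$. Levels add under multiplication. The constants may deteriorate from stage to stage, which is harmless because there are at most $n_0$ stages.

Call $R$ *hidden* if $R(x,\cdot)\equiv0$ at every gradient query answered so far, and $\nabla_xR(x,\lambda)=0$ at every Hessian query answered so far.

*The invariant.* Let $\rho=1+\sqrt2$, so that $1+1/\rho=\sqrt2$. Let $E$ be the value of $E(\cdot,\cdot)$ for the queries answered so far. Between stages we maintain admissible polynomials $p,\ell,R$ of levels $a,b,s\ge0$ such that:

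- $p$ and $\ell$ do not depend on $\lambda$;
- $p$ vanishes at all gradient queries, $\ell$ vanishes at all Hessian queries, and $R$ is hidden;
- the levels satisfy
$$\max\{1,a,b\}\le s\le E,\qquad b\le\sqrt2E/\rho,\qquad b+s\le\sqrt2E .\tag{5.3}$$

If the last stage was a gradient query, we also require that $p$ vanish at all Hessian queries and that
$$s=a+b,\qquad b\le a\le E/\sqrt2,\qquad b\le E/\rho.\tag{5.4}$$
Otherwise we require $a\le E/\rho$. Initially $p=\ell=1$ and $R=t$, with levels $(0,0,1)$ and $E=1$.

*The modification.* Multiply $R$ by a bounded factor so that $R(z_*)=t^s$, and add
$$-\alpha\,w^T(v-u)\,R(z)\tag{5.5}$$
to $L$, where $\alpha>0$ is a small constant. This term is affine in $\lambda$, so it defines changes in $f$ and $h$. The factor $w^T(v-u)$ vanishes at all earlier queries, and $R$ is hidden. Hence no earlier answer changes.

For small $\alpha$, all derivatives of the changes in $f$ and $h$ have norm at most $1/(10n_0)$ on the unit ball. At the old solution, the gradient of (5.5) has norm $\sqrt2\alpha t^s$. By (5.1) the solution moves by at most $3\alpha t^s\le t/n_0$. The problem thus stays in $\mathcal P_\infty(t)$. Since $s\ge\max\{a,b\}$, the polynomials $p,\ell,R$ keep their levels when $\alpha$ is small.

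Differentiating the new Lagrangian along $w$ in the $v$- and $u$-blocks shows that the new solution satisfies
$$q(z_*)=q^\circ(z_*)=\alpha R(z_*).$$
So $q$ and $q^\circ$ have level $s$. By the choice of $w$, $q$ vanishes at all queries and $q^\circ$ at all Hessian queries, including the current one. If the stage is the output, then $\|x_{\rm out}-x_*\|\ge|q(z_*)|$, and $s\le E$ proves (a). Otherwise we restore the invariant in one of three ways.

*Case 1: a gradient query.* The new value of $E$ is $E'=\sqrt2E$. Replace $(p,\ell,R)$ by $(q,\ell,q\ell)$, of levels $(s,b,s+b)$. The product $q\ell$ is hidden, because $q$ vanishes at all queries and $\ell$ at all Hessian queries. By (5.3),
$$s\le E'/\sqrt2,\qquad b\le E'/\rho,\qquad s+b\le E',\qquad s+2b\le(1+1/\rho)E'=\sqrt2E'.$$
These inequalities give (5.3) and (5.4) for the new levels.

After a Hessian query the new value of $E$ is $E'=\rho E/\sqrt2$. We keep $p$, whose level satisfies $a\le E/\sqrt2=E'/\rho$. For the new levels $b'$ and $s'$, condition (5.3) becomes
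$$\max\{1,a,b'\}\le s'\le(1+1/\sqrt2)E,\qquad b'\le E,\qquad b'+s'\le\rho E.\tag{5.6}$$
The polynomial $pq^\circ$ is admissible and hidden, because $p$ vanishes at gradient queries and $\nabla_x(pq^\circ)=q^\circ\nabla p$. This is where the constraints are used.

*Case 2: a Hessian query, with the last stage not a gradient query.* Replace $(\ell,R)$ by $(q,pq^\circ)$, so that $(b',s')=(s,a+s)$. Since $a+s\le E/\rho+E=\sqrt2E$, condition (5.6) holds.

*Case 3: a Hessian query, with the last stage a gradient query.* Put $m=\max\{a,2b\}$. By (5.3) and (5.4),
$$m\le s\le E,\qquad s\le a+m=\max\{2a,\,s+b\}\le\sqrt2E.\tag{5.7}$$
Let $X=\ell/\ell(z_*)$ and $Y=p/p(z_*)$, and let $(X_0,Y_0)$ be their values at the current query. Take $Q$ from Lemma 5.1 and put $S=t^mQ(X,Y)$. Since $m\ge a$ and $m\ge2b$, the polynomial $S$ is admissible. It does not depend on $\lambda$, it has level $m$, and it vanishes at all earlier Hessian queries, where $\ell=p=0$.

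If (I) holds, $S$ also vanishes at the current query. Replace $(\ell,R)$ by $(S,pq^\circ)$, so that $(b',s')=(m,a+s)$.

If (II) holds, $pS$ is hidden. Indeed, it vanishes at gradient queries, both factors vanish at earlier Hessian queries, and its gradient vanishes at the current query by the chain rule. Replace $(\ell,R)$ by $(q,pS)$, so that $(b',s')=(s,a+m)$.

In both cases $b'+s'=a+m+s\le\rho E$. The rest of (5.6) follows from (5.7) and $a\le E/\sqrt2$. This proves (a).

*Proof of (b).* At the first stage add $-\alpha t\,w^Tv$ to $f$. This changes no earlier answer, since there has been no gradient query, and it gives $q(z_*)=\alpha t$.

At a later stage let $p$ be the function $q$ of the preceding stage, and put $\xi=p(z_*)\in(0,t]$. The function $p$ vanishes at all earlier gradient queries. Choose an open interval in $[0,\frac12]$, of length $1/(2N_2+2)$, that contains none of the values of $p/\xi$ at earlier Hessian queries. Let $\psi$ be a translate of a fixed smooth function, equal to $0$ to the left of this interval and to $1$ to its right. Add
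$$-\alpha\,\xi^{3+\nu}\sin(w^Tv/\xi)\,\psi(p/\xi)$$
to $f$.

At all earlier queries $w^Tv=0$. In addition, $\psi=0$ at the gradient queries and $\psi'=0$ at the Hessian queries. So no earlier answer changes.

For $j\le4$, the $j$th derivative of the added term is $O(\alpha\xi^{3+\nu-j})$. Between points at distance $D$, its third derivative therefore varies by $O(\alpha\min\{\xi^\nu,\xi^{\nu-1}D\})=O(\alpha D^\nu)$. For small $\alpha$, (5.1) shows that the solution moves by at most $2\alpha\xi^{2+\nu}\le\min\{\xi/2,\,t/n_0\}$, and the problem stays in $\mathcal P_\nu(t)$. At the new solution $\psi(p/\xi)=1$ and $|q|\le\xi/2$, so
$$q(z_*)=\alpha\xi^{2+\nu}\cos\big(q(z_*)/\xi\big)\ge\tfrac12\alpha\xi^{2+\nu}.$$
At most $N_1$ stages follow the first, and $\|x_{\rm out}-x_*\|\ge q(z_*)$ at the last. This proves (b).

*Proof of (c).* Use the modification (5.5), starting with $R=t$ and taking $R=q^2$ after each gradient query. Until the next stage, every Hessian query is at a point where $q=0$, so $q^2$ remains hidden. The level doubles at each gradient query. □

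Consider now methods, defined for all $N$, that use per iteration one gradient query, one Hessian query and at most a fixed number of function queries. Say that such a method has *uniform order* $\xi$ on a class $\mathcal P$ if there is an $a>0$ such that, for all $k\ge1$ and all $N$, its worst error on $\mathcal P(t)$ after $k$ iterations is $O(t^{a\xi^k})$ as $t\to0$. The constant in $O(\cdot)$ may here depend on $k$ and $N$.

**Corollary 5.3** The largest uniform order of such a method is $\min\{2+\nu,1+\sqrt2\}$ on $\mathcal P_\nu$, and $1+\sqrt2$ on $\mathcal P_\infty$. For methods of the type in Theorem 5.2(c), it is at most $2$.

*Proof.* The first two values are attained by (5.2). For the upper bounds, apply Theorem 5.2 with $N_1=N_2=k$ and large $N$, noting that $E(k,k)=(1+\sqrt2)^k$. Let $t\to0$ and then $k\to\infty$. □

The last statement covers the unit-step iterations of SQP+, classical SQP and stabilized SQP, with or without second-order corrections. Moving the Hessian away from the gradient points is therefore necessary for any uniform order above two.

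## 6. Final remarks

Under the assumptions of Theorem 4.9 with $\nu\ge\sqrt2-1$, a predicted midpoint and a second-order correction give the two-phase approach order $1+\sqrt2$ without additional derivative evaluations. By Corollary 5.3, further smoothness does not raise the uniform order.

Several questions remain. The lower bound concerns deterministic methods in dimensions that are large compared with the number of queries, and it does not exclude higher orders in a fixed dimension. For nonunique multipliers we have analysed only the local iteration. We do not know the best order when the constraints are evaluated only once per iteration; Proposition 4.10 shows that order above two is possible. Finally, the results are asymptotic, and we have not tested the algorithm numerically.
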